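# Collapse Time of Random Scheduling and Round Robin in Small Cell Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study how long a group of interfering small cells keeps its low delay under random scheduling (RS) and round robin (RR), with no decoupling approximation. We consider a finite cluster that has a lightly loaded operating point, but in which all but a sufficiently small fraction of user equipments (UEs) are overloaded when every cell transmits. Such clusters make up a positive fraction of a Poisson network at every sufficiently light load. At fixed load and with order $K$ UEs per cell, RS collapses after $e^{\Theta(K)}$ slots. RR collapses within a number of rounds that does not depend on $K$, even if the cycle lengths are coprime. For two cells with hard collisions, light load $\rho$, and cycle ratio $p/q\in[1/2,2]$ in lowest terms, the logarithm of this number of rounds has order $m\log(e/(\rho^2m))$, where $m=\min\{p+q,\rho^{-2}\}$. For cells with equally many UEs, a gated reshuffling of RR within blocks of $b$ slots survives for a time exponential in $b$ and adds at most $b$ slots to the RR delay formula.

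## I. Introduction

A small access point (SAP) in an internet-of-things network serves many UEs with sporadic traffic, so simple schedulers such as RS and RR are attractive. Yang, Wang and Quek [1] compare the two by treating service as independent over time. Both schedulers then lead to the same fixed point for the service rates, and RR has the smaller delay. A low-delay operating point need not last, however, since SAPs that are all backlogged can keep each other backlogged. Under RR with equal cycle lengths, a UE meets the same interferers in every round, and a few unlucky arrivals can lock them together. With coprime cycle lengths it meets every UE of a neighboring cell equally often, just as under RS. We ask whether this makes RR as durable as RS. There are two difficulties: *i*) collapse is triggered by rare events that a steady-state approximation does not see; *ii*) RR with unequal cycles has neither small closed subsystems nor random mixing.

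The scheduler comparisons in [1], [2] and the stability conditions in [3] concern the steady state, and rest on decoupling or on bounding systems. Temporary operating points have been studied for ALOHA since [4], and mean-field methods describe the equilibria of large randomly interacting networks [5], [6]. The closest wireless work is [7], which studies metastability and first-passage times in a single uplink cell without scheduling. Coprime periods are a standard device for spreading collisions [8]. We know of no earlier result on the lifetime of interacting queues under deterministic cyclic service.

In this work, we unfold $n$ round robins into a growth process on $\mathbb Z^n$, in which a bounded seed of congestion can grow without limit. For the clusters described in the abstract, this shows that no choice of cycle lengths gives RR the exponential lifetime of RS. For two lightly loaded cells with hard collisions, it also shows how the lifetime depends on the arithmetic of the cycle lengths. These two facts, Theorems 2 and 3, are the main results. The lifetime of RS is what mean-field theory suggests, and we prove it for comparison. We borrow two ideas from bootstrap percolation: induction on the dimension [9], and the search for a component of intermediate size [10].

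## II. System Model

We use the downlink model of [1], with a cell-dependent number of UEs. The SAPs form a realization $\Phi$ of a homogeneous Poisson point process, which is held fixed. SAP $x$ has $K_x$ UEs, labeled $0,\dots,K_x-1$ and placed independently and uniformly in its Voronoi cell. Apart from Lemma 2, we use only that the positions are independent, and identically distributed within each cell.

Each UE has an infinite buffer with independent Bernoulli($\xi$) arrivals. Let $Q_u(t)$ be its content at the start of slot $t$, with $Q_u(0)=0$. In each slot, SAP $x$ selects one UE without looking at the buffers.

*1) Random Scheduling:* The selection is uniform, and independent across slots and SAPs.

*2) Round Robin:* The UE with label $t \bmod K_x$ is selected.

We call such a slot a *turn* of the selected UE. If its buffer is non-empty, the SAP transmits and $\zeta_x(t)=1$. Otherwise $\zeta_x(t)=0$. With independent Rayleigh fading, path loss exponent $\alpha>2$ and signal-to-interference threshold $\theta$, a transmission from $x$ to $u$ succeeds when

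$$U_x(t)\le\prod_{y\ne x}\big(1-g_{uy}\zeta_y(t)\big),\qquad 1-g_{uy}=\Big(1+\theta\frac{\|u-x\|^\alpha}{\|u-y\|^\alpha}\Big)^{-1},\tag{1}$$

where the $U_x(t)$ are independent and uniform on $(0,1)$. A packet leaves its buffer only on success.

## III. Analysis

### A. Preliminaries

*1) Clusters:* A cluster is a set $S$ of $n\ge2$ SAPs. Its loads $\rho_x=K_x\xi$ are assumed to lie in $[\delta,1]$ for some $\delta>0$. We put $K=\max_{x\in S}K_x$, so that $K_x\ge\delta K$. Let $B_x(t)$ be the fraction of non-empty buffers in cell $x$. We use two conditions.

**(L)** There are $\gamma>0$ and $a_x\in(0,1/4]$, $x\in S$, such that a UE $u$ of any cell $x\in S$ satisfies, on average over its position,

$$\mathbb E\min\{1,\rho_x/\mu_u\}\le a_x-\gamma,\qquad \mu_u=\prod_{y\in S\setminus x}(1-g_{uy}a_y)\prod_{y\notin S}(1-g_{uy}).$$

**(J)** Call a UE $u$ of cell $x\in S$ *vulnerable* if $\prod_{y\in S\setminus x}(1-g_{uy})\le\rho_x-\delta$. Each UE of the cluster is vulnerable with probability at least $1-\eta$.

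Condition (L) is a local counterpart of the fixed-point equation in [1]. It provides a light operating point even when all outside SAPs transmit. Condition (J) says that the cluster can overload itself.

*2) Mean Delay and Collapse Time:* We need finite-horizon metrics.

**Definition 1.** *The mean delay of UE $u$ up to slot $T$ is*

$$\mathbf D_u(T)=\frac1{\xi T}\sum_{t=1}^TQ_u(t).$$

*A slot is jammed if all SAPs of the cluster transmit in it. The collapse time $T_{\rm c}$ is the first slot that is jammed with probability at least $1/2$.*

For a stable queue, $\mathbf D_u(T)$ tends to the usual mean delay by Little's law. Consider an isolated buffer whose attempts succeed independently with probability $\mu>\rho_x$. By [1, Lemmas 1 and 2], in steady state it is non-empty at its turns with probability $\rho_x/\mu$, and its mean delay is

$$D^{\rm RS}(\mu)=\frac{1-\xi}{\mu/K_x-\xi},\qquad D^{\rm RR}(\mu)=\frac{1-(K_x+1)\xi/2}{\mu/K_x-\xi}-\frac{K_x-1}2.\tag{2}$$

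*3) The Lattice of Round Robin:* Consider the UE that $x$ selects in slot $t$ under RR. Let $A_x(t)$ count its arrivals in the preceding $K_x$ slots, and let $Y_x(t)$ be its *leftover*, the number of packets remaining after this turn. Both are zero for $t\le0$. At the turn, the buffer holds $Y_x(t-K_x)+A_x(t)$ packets. The $A_x(t)$ are independent, and are Binomial$(K_x,\xi)$ for $t\ge K$.

Attach to each site $v\in\mathbb Z^S$ the slot

$$t(v)=t_0+\sum_xv_xK_x.\tag{3}$$

A lattice line in direction $x$ then lists the successive turns of one UE of cell $x$, and its edges carry the leftovers. Different sites can share a slot, which we account for whenever independence is needed. We also use Harris' inequality [11]: increasing events in independent variables are positively correlated.

### B. Collapse Analysis

We begin with RS.

**Theorem 1.** *Under RS, the following hold.*

*i) Assume (L), and let $\tau$ be the first slot at which $B_x(t)>a_x$ for some $x\in S$. Then*

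$$\mathbb P(\tau\le T)\le T\sum_{x\in S}e^{-2\gamma^2K_x}.$$

*Given the UE positions, every UE $u$ of a cell $x\in S$ with $\mu_u>\rho_x$ satisfies $\mathbb E[\mathbf D_u(T)\mathbb 1\{\tau>T\}]\le D^{\rm RS}(\mu_u)$.*

*ii) For every $\varepsilon>0$ there are $\eta_0,K_0,C>0$, depending only on $n,\delta,\varepsilon$, with the following property. If (J) holds with $\eta\le\eta_0$ and $K\ge K_0$, then with probability at least $1-\varepsilon$ we have $B_x(t)\ge1-\varepsilon$ for all $x\in S$ and all $t\ge e^{CK}$.*

*Proof:* See Appendix A. ∎

Under (L), slot $t$ is jammed with probability at most $1/4+\mathbb P(\tau\le t)$. So when both conditions hold, with $n,\delta,\gamma$ fixed and $\eta$ small, RS has $T_{\rm c}=e^{\Theta(K)}$. Under RR, we obtain a bound that is uniform in the cycle lengths.

**Lemma 1.** *Assume (J). There are $C,\kappa>0$, depending only on $n$ and $\delta$, such that under RR, for all integers $R\ge1$ and $t\ge(nR+1)K$,*

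$$\mathbb P(\text{slot }t\text{ is not jammed})\le Ce^{-R^\kappa}+n(R+1)^n\eta.\tag{4}$$

*Proof:* See Appendix B. ∎

**Theorem 2.** *For every $\varepsilon\in(0,1)$ there are $\eta_0,r>0$, depending only on $n,\delta,\varepsilon$, with the following property. If (J) holds with $\eta\le\eta_0$, then RR has $T_{\rm c}\le rK$, whatever the cycle lengths. Moreover, every UE $u$ of the cluster satisfies*

$$\mathbb P\big(\mathbf D_u(T)\ge\delta T/8\big)\ge1-\varepsilon\qquad\text{for all }T\ge rK.$$

*Proof:* Choose $R$, and then $\eta_0\le\varepsilon/3$, so that the right side of (4) is at most $\varepsilon\delta/100$. This gives $T_{\rm c}\le t_1=(nR+1)K$.

Let $u$ belong to cell $x$ and put $N=T/K_x\ge r$. Let $Z(s)$ be the number of its arrivals before slot $s$, minus the number of its turns before $s$ with $U_x\le\rho_x-\delta$. Let $V$ count its turns before $T$ that are not jammed. If $u$ is vulnerable, (1) gives $Q_u(s)\ge Z(s)-V$ for $s\le T$.

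For large $r$, at most $\delta N/16$ turns precede $t_1$. Markov's inequality then gives $V\le\delta N/8$ except with probability $\varepsilon/3$. The process $Z$ has independent increments, $\mathbb EZ(s)\ge\delta s/K_x-1$, and $\operatorname{Var}Z(T)\le2N+1$. By Kolmogorov's inequality, for large $r$ we have $Z(s)\ge3\delta N/8$ throughout $[T/2,T]$, except with probability $\varepsilon/3$.

With probability at least $1-\varepsilon$, therefore, $Q_u(s)\ge\delta N/4$ on $[T/2,T]$. This implies $\mathbf D_u(T)\ge\delta T/(8\rho_x)\ge\delta T/8$. ∎

The two conditions do occur together in the Poisson network.

**Lemma 2.** *Fix $\theta>0$ and $\alpha>2$. For every sufficiently small $\rho>0$ there are $n,\delta,\gamma$ with the following property. For every $\eta>0$, almost surely a positive fraction of the SAPs lie in clusters of size $n$ that satisfy (L) and (J) for all loads $\rho_x\in[\rho,2\rho]$. All UEs of these clusters have $\mu_u>\rho_x$ and $D^{\rm RS}(\mu_u)\le C(\theta,\alpha)K$.*

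*Proof:* See Appendix C. ∎

Next we determine how much the cycle lengths matter. Consider two isolated cells with *hard collisions*: a transmission succeeds exactly when the other SAP is silent. This is the limit $\theta\to\infty$ of (1), in which $g_{uy}=1$.

**Theorem 3.** *Consider two cells with hard collisions under RR. Let $K_1/K_2=p/q\in[1/2,2]$ in lowest terms, let $\rho=K\xi$, and put*

$$m=\min\{p+q,\rho^{-2}\},\qquad\psi=m\log\frac e{\rho^2m}.$$

*There are absolute constants $c,C,\rho_0>0$ such that, for $\rho\le\rho_0$,*

$$e^{c\psi}\le T_{\rm c}/K\le e^{C\psi}.\tag{5}$$

*Proof:* See Appendices D and E. ∎

Finally, a little randomness restores a long lifetime. Suppose that $K_x=K$ on $S$ and that $b$ divides $K$. Cut time into blocks of $b$ slots. In *shuffled RR*, each SAP serves the same group of $b$ UEs in a block as RR would, but in a fresh uniformly random order. Service is gated, meaning that only packets present at the start of the block are sent.

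**Theorem 4.** *Assume (L) and use shuffled RR. Let $\tau$ be the start of the first block at which, for some $x\in S$, more than $a_xb$ buffers of the group to be served are non-empty. Then $\mathbb P(\tau\le T)\le nTe^{-2\gamma^2b}$, and so $T_{\rm c}\ge e^{2\gamma^2b}/(4n)$. Given the UE positions, if $K$ divides $T$, every UE of the cluster with $\mu_u>K\xi$ satisfies*

$$\mathbb E[\mathbf D_u(T)\mathbb 1\{\tau>T\}]\le D^{\rm RR}(\mu_u)+b.$$

*Proof:* See Appendix F. ∎

**Remark 1.** *At a common service rate, (2) always favors RR. In the clusters of Lemma 2 with $\eta$ small, the order is reversed for $K\ll T\le e^{cK}$: with probability close to one, the delay of a UE is $O(K)$ under RS and $\Omega(T)$ under RR. Both schedulers collapse eventually, and the fraction of SAPs that our construction certifies is very small.*

**Remark 2.** *In Theorem 3 with $K_1=K_2$, a collision repeats in every later round. A turn produces one with probability at least $(1-e^{-\rho})^2$. None occurs before a turn with two new packets, an event of probability at most $2\rho^2$ per turn. Hence $T_{\rm c}/K=\Theta(\rho^{-2})$. If $K\ge\rho^{-2}$, removing a single UE from one cell raises this to $\exp\Theta(\rho^{-2})$. Longer coprime cycles do not improve the order of the exponent.*

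## IV. Numerical Results

We evaluate the proved bounds in one example, without simulation. Take two cells with hard collisions, $K_1=K_2=10^4$ and $\rho=0.05$. Condition (L) holds with $a_x=1/4$, $\mu_u=3/4$ and $\gamma=11/60$. The last column is the bound on $\mathbb E[\mathbf D_u(T)\mathbb 1\{\tau>T\}]$.

| Scheduler | Collapse time (slots) | Delay bound (slots) |
|---|---|---|
| RR (Remark 2) | at most $2.92\times10^6$ | — |
| RS (Theorem 1) | at least $10^{290}$ | 14,286 |
| Shuffled RR, $b=500$ (Theorem 4) | at least $4\times10^{13}$ | 9,430 |

With 1 ms slots, RR collapses within an hour. Shuffled RR moves each turn by less than 5% of a cycle, and its collapse time exceeds a thousand years.

## V. Conclusion

We compared RS and RR by how long they sustain a light operating point in a cluster that can overload itself. RS lasts exponentially long in the number of UEs. RR lasts a bounded number of rounds for all cycle lengths, because its turns form a lattice on which congestion spreads from bounded seeds. For two lightly loaded cells with hard collisions and comparable cycles, we determined the logarithm of that number up to constant factors. The corresponding order for three or more cells remains open.

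## Appendix

### A. Proof of Theorem 1

*Part i).* Condition on the UE positions and fix $x\in S$. Let $P_u$ be the transition kernel of an isolated buffer with departure probability $s_u=\mu_u/K_x$ per slot. It maps nondecreasing functions to nondecreasing functions.

Let $\mathcal F_t$ be the history before slot $t$. The selections in slot $t$ are independent. So on $\{\tau>t\}$, a non-empty buffer $u$ of cell $x$ has conditional departure probability $p_u\ge s_u$.

Take positive nondecreasing functions $f_u$, and put

$$\bar f_u(j)=(1-\xi)f_u(j)+\xi f_u(j+1),\qquad\omega_u=1-\frac{\bar f_u((Q_u(t)-1)^+)}{\bar f_u(Q_u(t))}\in[0,1).$$

The cell has at most one departure per slot. Hence, on $\{\tau>t\}$, with sums and products over its UEs,

$$\begin{aligned}\mathbb E\Big[\prod_uf_u(Q_u(t+1))\,\Big|\,\mathcal F_t\Big]&=\Big(1-\sum_up_u\omega_u\Big)\prod_u\bar f_u(Q_u(t))\\&\le\prod_u(1-s_u\omega_u)\bar f_u(Q_u(t))=\prod_uP_uf_u(Q_u(t)).\end{aligned}$$

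Iteration gives

$$\mathbb E\Big[\mathbb 1\{\tau\ge t\}\prod_uf_u(Q_u(t))\Big]\le\prod_uP_u^tf_u(0).\tag{6}$$

An isolated buffer started empty is dominated by its steady state, when one exists. For $f_u(j)=e^{\lambda\mathbb 1\{j>0\}}$ with $\lambda>0$, each factor on the right is therefore at most $1+(e^\lambda-1)\min\{1,\rho_x/\mu_u\}$. After averaging over the independent positions, the product is at most the moment generating function of Binomial$(K_x,a_x-\gamma)$. The Chernoff–Hoeffding bound yields

$$\mathbb P(\tau\ge t,\ B_x(t)>a_x)\le e^{-2\gamma^2K_x}.$$

Sum over $x\in S$ and $1\le t\le T$. For the delay, apply (6) with $f_u(j)=j+\epsilon$ for one UE and $f=1$ for the others, let $\epsilon\downarrow0$, and use (2).

*Part ii).* We may assume $\varepsilon\le\delta/(2n)$. Put $z=1-\delta/2$. Choose $M$ and $\eta_0$ with $n(\eta_0+z^M)\le\varepsilon^2/2$, and let $K_0=M+\lceil1/\delta\rceil$.

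Consider a window of $K$ slots. For each cell $x$, cut it into at most $\lceil1/\delta\rceil$ pieces of at most $K_x$ slots. A piece has no repeated selection with probability at least $K_x!/K_x^{K_x}\ge e^{-K}$. Each UE receives at least $K_0$ packets in the window with probability at least $(1-e^{-\delta/(2K_0)})^{K_0}$.

These events are independent, so they all hold with probability at least $e^{-C'K}$. Every buffer of the cluster then ends the window with at least $M$ packets. Disjoint windows are independent trials. Thus the first slot $t_0$ at which all these buffers hold at least $M$ packets is finite, and is at most $e^{CK}$ except with probability $\varepsilon/2$.

Let $\tau'$ be the first later slot with $B_x<1-\varepsilon$ for some $x\in S$. Between $t_0$ and $\tau'$, a vulnerable buffer has departure probability at most $(\rho_x-\delta+n\varepsilon)/K_x\le\xi z$. Since

$$\big(1-\xi(1-z)\big)\big(1+\xi z(z^{-1}-1)\big)\le1,$$

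the process $z^{Q_u(t)}$ is a supermartingale on this interval. Hence every UE of the cluster has $\mathbb P(\tau'<\infty,\,Q_u(\tau')=0)\le\eta+z^M$. Markov's inequality gives $\mathbb P(\tau'<\infty)\le n(\eta+z^M)/\varepsilon\le\varepsilon/2$. ∎

### B. Proof of Lemma 1

Constants here depend only on $n$ and $\delta$, and all slots considered are at least $K$. Call a segment of $\ell$ consecutive turns of a UE of cell $x$ *good* if

$$\sum_t\big(A_x(t)-\mathbb 1\{U_x(t)\le\rho_x-\delta\}\big)>\delta\ell/2,$$

where the sum runs over these turns. This event is increasing in $(A,U)$, and by Chernoff bounds it fails with probability at most $2e^{-\delta^2\ell/32}$. If the UE is vulnerable and a good segment is jammed throughout, then by (1) its final leftover exceeds $\delta\ell/2$.

For $F\subseteq S$, apply (3) to $\mathbb Z^F$, with any base slot. Call a box in $\mathbb Z^F$ *primed* if, in each of its slots, all selected UEs of the cluster are vulnerable and all SAPs of $S\setminus F$ transmit.

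**Claim.** *For every cube $\Lambda=[0,R]^F$ there is an event of probability at least $1-Ce^{-R^\kappa}$, increasing in and determined by the variables $(A,U)$ of its slots, on which the following holds. If $\Lambda$ is primed, then its top corner $(R,\dots,R)$ is jammed.*

The lemma is the case $F=S$, where $\Lambda$ fails to be primed with probability at most $n(R+1)^n\eta$. We use induction on $k=|F|$. For $k=0$, a primed site is jammed by definition. Let $k\ge1$. By enlarging $C$, we may assume that $R$ is large.

*Growth step.* Suppose that, inside a primed region, the cube $[s,s+w]^F$ is jammed, with $w\ge8k/\delta$. Put $h=\lfloor\delta w/(8k)\rfloor$ and write $F=\{x_1,\dots,x_k\}$. Let $\Gamma_i$ be the box whose lower endpoints all equal $s+ih$, and whose upper endpoints are $s+w+2kh$ in directions $x_1,\dots,x_i$ and $s+w$ in the others. Thus $\Gamma_0$ is the given cube.

Assume that $\Gamma_i$ is jammed and let $x=x_{i+1}$. Require every full segment of $\Gamma_i$ in direction $x$ to be good. Each has at least $w/2$ sites, so its final leftover exceeds $\delta w/4\ge2kh$. Hence $x$ transmits throughout the slab of thickness $2kh$ that continues $\Gamma_i$ in direction $x$.

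Each site of $\Gamma_{i+1}\setminus\Gamma_i$ is the top corner of a cube of side $h$, in the directions $F\setminus x$, that lies in this slab. That cube is primed for $F\setminus x$. Require the event of the induction hypothesis for each such cube. Then $\Gamma_{i+1}$ is jammed.

After $k$ stages we have a jammed cube with parameters $(s+kh,\,w+kh)$. All requirements are increasing events. By a union bound, they fail with total probability at most $Ce^{-w^{\kappa'}}$ for some $\kappa'>0$.

*Growth from a seed.* Repeat the step starting from $(s_0,w_0)$. The sides satisfy $(1+\delta/16)w_j\le w_{j+1}\le2w_j$, and the first $j$ steps take place in $[s_0,s_0+2w_j]^F$. Successive cubes overlap, so they cover the diagonal beyond $s_0$.

Fix $w_0$ so large that the failure probabilities of all steps sum to at most $1/2$. The initial cube is jammed if $A_x\ge1$ at each of its sites for every $x\in F$. By Harris' inequality, this seed event and all the steps succeed together with probability at least

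$$P_0=\tfrac12(1-e^{-\delta})^{k(w_0+1)^k}.$$

*Many seeds.* Let $J$ be the first index with $w_J\ge\sqrt R$, and put $L=\lceil4\sqrt R\rceil+1$. Start one attempt at each $s_0=iL$, for $0\le i<\lfloor R/L\rfloor$. The seed and first $J$ steps of attempt $i$ use only sites of $[iL,(i+1)L-1]^F$. By (3), different attempts use disjoint time intervals up to that stage, so they are independent. All of them fail by that stage with probability at most $(1-P_0)^{\lfloor R/L\rfloor}$.

The probability that some later step of some attempt fails is at most $\sqrt R\sum_{j\ge J}Ce^{-w_j^{\kappa'}}$. In those steps we keep only the requirements lying inside $\Lambda$. This suffices, because the argument for a site uses only sites that are coordinatewise no larger.

Outside these two failure events, the growing cubes of some attempt reach $(R,\dots,R)$. The two bounds sum to at most $Ce^{-R^\kappa}$ for suitable new constants. ∎

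### C. Proof of Lemma 2

Since (1) is scale invariant, choose the unit of length so that $\sum_{y\in\Phi,\,\|y\|>8}\|y\|^{-\alpha}$ has mean less than one. Let $n\ge3$ be the least integer with $(1+\theta/2)^{1-n}\le\rho/2$. For small $\epsilon>0$, consider the following configuration.

- The sum above is at most one.
- The set $S$ has one SAP very near each vertex of a regular $n$-gon of radius $\epsilon$ centered at the origin.
- There is one SAP very near each of $(\pm3,0)$ and $(0,\pm3)$, and no further SAP within distance 8 of the origin.

This event has positive probability, so by ergodicity such clusters have positive density.

The four surrounding SAPs confine the cells of $S$ to the disc of radius 3. Each of them contributes a factor $1-g_{uy}\ge(1+\theta)^{-1}$. For $\|y\|>8$ we have $\|u-x\|/\|u-y\|\le8/\|y\|$. Therefore

$$\prod_{y\notin S}(1-g_{uy})\ge c_0=(1+\theta)^{-4}e^{-8^\alpha\theta}.$$

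Take $a_x=1/(4n)$, so that $\mu_u\ge c_0/2$. Since $n=O(\log(1/\rho))$, for small $\rho$ we get $\rho_x/\mu_u\le4\rho/c_0\le1/(8n)$. This proves (L) with $\gamma=1/(8n)$, and gives $D^{\rm RS}(\mu_u)\le4K/c_0$.

For small $\epsilon$, a UE with $\|u\|\ge\sqrt\epsilon$ has $(\|u-x\|/\|u-y\|)^\alpha\ge1/2$ for all $x,y\in S$. It is therefore vulnerable with $\delta=\rho/2$. For the exact polygon, each cell contains a sector of the unit disc of area $\pi/n$. After a small enough perturbation, each cell still has area at least $1/n$. So (J) holds once $n\pi\epsilon\le\eta$. ∎

### D. Proof of the Lower Bound in Theorem 3

Constants in this appendix and the next are absolute. Rows of the lattice are UEs of cell 1, and columns are UEs of cell 2. At a site, each buffer holds its incoming leftover plus its arrivals. A non-empty buffer loses one packet if the other is empty, and none otherwise. The outgoing leftovers are nondecreasing in all the inputs.

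Call an edge *loaded* if its leftover is positive. Since $m\ge2$ and $\psi$ increases in $m\le\rho^{-2}$, we have $\psi\ge\max\{m,\log(1/\rho)\}$.

*Step 1: Spanning a square.* Run the dynamics on $w\times w$ sites with zero incoming leftovers and independent binomial arrivals of mean at most $\rho$. Call the square *spanned* if loaded horizontal edges leave at least $w/2$ of its columns, or loaded vertical edges leave at least $w/2$ of its rows. We show that, for some $C_1\ge1$,

$$\mathbb P(\text{spanned})\le(C_1\rho^2w)^{w/64}.\tag{7}$$

Put $z=(\rho^2w)^{-1/2}$. By taking $C_1$ large, we may assume $z\ge4e$.

A *run* is a maximal string of consecutive loaded edges on a line. Let $N$ be the number of runs and $\mathcal A$ the total number of arrivals. Reveal the sites in an order compatible with the lattice order. There are three cases.

- If both incoming edges are loaded, no run starts.
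- If neither is loaded, at most two runs start. This needs two arrivals, which has probability at most $2\rho^2$.
- If exactly one is loaded, at most one run starts. This needs an arrival on the other line, which has probability at most $\rho$.

A site of the third kind has an arrival or a departure, so there are at most $2\mathcal A$ such sites. Multiply $z^{\text{number of runs so far}}$ by $e^{-2\rho^2z^2}$ for each revealed site of the second kind, and by $e^{-\rho z}$ for each of the third kind. The result is a supermartingale, so

$$\mathbb E\big[z^Ne^{-2\rho z\mathcal A}\big]\le e^{2\rho^2z^2w^2}=e^{2w}.$$

As $\rho z\le1$, we also have $\mathbb Ee^{2\rho z\mathcal A}\le\exp\big(2\rho w^2(e^{2\rho z}-1)\big)\le e^{14w}$. Cauchy–Schwarz gives $\mathbb Ez^{N/2}\le e^{8w}$, and hence

$$\mathbb P(N\ge w/16)\le e^{8w}z^{-w/32}.\tag{8}$$

Call a segment of $\ell$ sites *heavy* if its UE receives at least $j=\lfloor\ell/2\rfloor+2$ packets there. This has probability at most $(\rho\ell)^j/j!\le(2e\rho)^j$. Let $H$ be the largest total length of a family of heavy segments that use disjoint arrival variables.

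Put $\beta=(z/(4e))^{1/2}\ge1$. There are at most $2w^2$ segments of each length. Each $j\ge2$ corresponds to at most two lengths, both at most $2j$. Summing over all families gives

$$\mathbb E\beta^H\le\exp\Big(4w^2\sum_{j\ge2}(2e\rho\beta^2)^j\Big)\le e^{2w},$$

because $2e\rho\beta^2=1/(2\sqrt w)$. Therefore

$$\mathbb P(H\ge w/4)\le e^{2w}\beta^{-w/4}.\tag{9}$$

Now take a horizontal run of $\ell$ edges. Each of the $\ell$ sites that these edges leave has a collision or a departure from this row. If fewer than half have collisions, the run contains more than $\ell/2$ departures and ends with a positive leftover, so its sites form a heavy segment. Otherwise, at least half of its columns contain a vertical run.

The column intervals of runs of the latter type have a subfamily with the same union that covers each column at most twice. So their union has at most $4N$ columns. In total, loaded horizontal edges leave at most $H+4N$ columns, and the same holds for vertical edges and rows. Thus (8) and (9) imply (7).

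*Step 2: Components.* Place a slot $t\le rK$ at the origin, where $r$ is an integer. Since $K_x\ge K/2$, all sites below the origin that carry positive slots lie in $[-2r,0]^2$. Process this square one site at a time, in an order compatible with the lattice order.

Call a site *active* if a loaded edge leaves it, and join two processed active sites if a loaded edge connects them. The *size* of a component is the larger of its numbers of rows and columns.

At any stage, every loaded edge entering a site of a component comes from that component. Consider a component of size $w$, and the $w\times w$ square with the same lower left corner as its bounding box. By monotonicity, its loaded edges stay loaded when this square is run with zero incoming leftovers. By connectedness the square is then spanned, since $\max\{w-1,1\}\ge w/2$.

Two sites share a slot only if they differ by a multiple of $(q,-p)$. So (7) applies whenever $w\le\max\{p,q\}$, and in particular for $w\le m/2$.

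Put $c_1=1/(2eC_1)$ and $L=\lfloor c_1m\rfloor$, and first suppose $L\ge1$. For $w\le2L$ we have $w\le m/2$ and $C_1\rho^2w\le\rho^2m/e\le1/e$.

If slot $t$ is jammed, the origin is active. A new site merges at most two components. So either the origin's component has size less than $L$, or at some stage a component has size in $[L,2L)$. This is the argument of [10]. It gives

$$\mathbb P(t\text{ jammed})\le\sum_{w<L}w^2(C_1\rho^2w)^{w/64}+(2r+1)^2L\Big(\frac{\rho^2m}e\Big)^{L/64}.$$

The terms of the sum are bounded by $w^2e^{-w/64}$, so the sum tends to zero as $\rho\to0$, uniformly in $p$ and $q$. The last term is at most $(2r+1)^2\psi e^{-c_1\psi/128}$. It tends to zero for $r=\lceil e^{c\psi}\rceil$ if $c$ is small.

If $L=0$, then $m<1/c_1$ and $\psi\le C\log(1/\rho)$. A collision requires some site of the square to have two arrivals. This has probability at most $2\rho^2(2r+1)^2$, which tends to zero for $r=\lceil\rho^{-1/2}\rceil$. The lower bound in (5) follows in both cases. ∎

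### E. Proof of the Upper Bound in Theorem 3

We use only slots that are at least $K$, so each arrival variable has mean at least $\rho/2$.

*Growth step.* Suppose that $[s+1,s+w]^2$ is jammed, with $w\ge16$. Put

$$d=\lceil\rho w/64\rceil,\qquad G=\lfloor w/(4d)\rfloor,\qquad h=Gd\in[w/8,w/4].$$

Divide the lowest $h$ rows into $G$ bands of $d$ rows. Divide the $4h$ columns to the right of the square into $G$ groups of $4d$ columns. Require the following.

- Every row receives at least $4d$ packets inside the square.
- For each $k$, every column of group $k$ receives a packet in band $k$.

We claim that all rows from band $k$ up to row $s+w$ enter group $k$ with at least $4d$ packets. This holds for $k=1$, because the square has no departures. If it holds for $k$, these rows are non-empty throughout group $k$. Each column of that group then collides at every site from its required arrival up to row $s+w$. So the rows above band $k$ lose nothing in group $k$, which proves the claim for $k+1$.

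It follows that $[s+1,s+w+4h]\times[s+h+1,s+w]$ is jammed. Its columns have at least $w/2$ sites each. Applying the same construction to this rectangle, with rows and columns exchanged, jams $[s+h+1,s+w+4h]^2$. The side has grown to $w+3h\in[11w/8,7w/4]$, at the price of at most $5w$ increasing events.

*Probability of growth.* An event of the second type has probability at least $1-e^{-\rho d/2}\ge1-e^{-\rho^2w/128}$. For an event of the first type, the mean number of arrivals is at least $\rho w/4$. If $d\ge2$, then $4d$ is at most half this mean, so the event has probability at least $1-e^{-\rho w/32}$. If $d=1$, cutting the segment into four pieces gives the lower bound $(1-e^{-\rho w/32})^4$. In every case the probability is at least $(1-e^{-\rho^2w/128})^4$.

Start from a square of side $w_0=16$ in which both lines have an arrival at every site. This has probability at least $(\rho/4)^{512}$. By Harris' inequality, the seed and the first $J$ steps succeed with a probability $P$ satisfying

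$$-\log P\le512\log\frac4\rho-20\sum_{j<J}w_j\log\big(1-e^{-\rho^2w_j/128}\big).\tag{10}$$

These steps take place in a diagonal square of side $2w_J$. The $w_j$ grow geometrically, and

$$-\log(1-e^{-y})\le\min\{\log(1+1/y),\,2/y^2\}.$$

So the seed and the terms with $w_j\le2m$ contribute at most $C\psi$ to (10). If $m=\rho^{-2}$, all remaining terms together also contribute at most $C\psi$. Let $P_0=e^{-C'\psi}$ be a resulting lower bound on $P$ in these two situations.

*Case $p+q<\rho^{-2}$.* Stop as soon as $w_J\ge m+2$. Measure time from the first slot of the jammed square, in units of $\gcd(K_1,K_2)$. Every integer in $[pq,\,pq+\max\{p,q\})$ equals $ip+jq$ for some $0\le i<q$ and $0\le j\le p+1$, so all these slots are jammed. Collisions at times $k-p$ and $k-q$ force a collision at time $k$. Hence every later slot of this residue class is jammed.

Make $\lceil2/P_0\rceil$ attempts in consecutive disjoint diagonal squares of side $O(m)$. They use disjoint time intervals, so at least one succeeds with probability at least $1-e^{-2}$. Thus $T_{\rm c}/K=O(m/P_0)\le e^{C\psi}$.

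*Case $p+q\ge\rho^{-2}$.* Make $\lceil2/P_0\rceil$ attempts along the diagonal. Space them $O(P_0^{-2})$ sites apart, so that they use disjoint time intervals until their sides reach $P_0^{-2}$. At least one gets that far with probability at least $1-e^{-2}$.

A step of side $w$ fails with probability at most $20we^{-\rho^2w/128}\le C\rho^{-4}/w$. So the probability that any later step of any attempt fails is at most $C\rho^{-4}P_0$, which tends to zero with $\rho$.

The squares of a successful attempt overlap and cover the rest of the diagonal. Thus a fixed site $O(P_0^{-3})$ steps along the diagonal is jammed with probability greater than $1/2$, and again $T_{\rm c}/K\le e^{C\psi}$. ∎

### F. Proof of Theorem 4

Follow Appendix A for one group of $b$ UEs of cell $x$, observed at the starts of its blocks. Now $\bar f_u$ averages $f_u$ over Binomial$(K,\xi)$ arrivals, and $P_u$ is the turn-to-turn kernel of an isolated RR buffer with success probability $\mu_u$.

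Consider a block that starts before $\tau$, and condition on the past and on the order chosen by $x$. Let $t_u$ be the turn of $u$. Treating the outside SAPs as always transmitting can only remove departures. Because of gating, the one-step expectation is then at most $\prod_u\bar f_u(Q_u)$ times

$$\mathbb E\prod_u\Big(1-\omega_u\prod_{y\in S\setminus x}\big(1-g_{uy}\zeta_y(t_u)\big)\prod_{y\notin S}(1-g_{uy})\Big).\tag{11}$$

Within the block, the vectors $\zeta_y(\cdot)$ are independent uniform permutations of fixed binary vectors with averages at most $a_y$. Such variables are negatively associated [12]. In particular, for nonnegative nondecreasing functions of disjoint sets of them, the expectation of the product is at most the product of the expectations.

Hence (11) is at most $\prod_u(1-\omega_u\mu_u)$. This is the one-step inequality behind (6), so the comparison with independent isolated buffers holds as before. The same Chernoff–Hoeffding bound, summed over cells and blocks, bounds $\mathbb P(\tau\le T)$. Slot $t$ is again jammed with probability at most $1/4+\mathbb P(\tau\le t)$, which bounds $T_{\rm c}$.

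For the delay, count each departure as if it occurred in the first slot of its block. By the same comparison, the expectation of this modified queue on $\{\tau>T\}$, at any slot up to $T$, is at most that of the isolated RR buffer in its periodic steady state. Over whole cycles, the latter averages to $\xi D^{\rm RR}(\mu_u)$. Each packet actually leaves fewer than $b$ slots later, and $\xi T$ packets arrive on average. This adds at most $b$ to the bound. ∎

## References

[1] H. H. Yang, Y. Wang, and T. Q. S. Quek, "Delay analysis of random scheduling and round robin in small cell networks," arXiv:1802.00917, 2018.

[2] Y. Zhong, T. Q. S. Quek, and X. Ge, "Heterogeneous cellular networks with spatio-temporal traffic: Delay analysis and scheduling," arXiv:1611.08067, 2016.

[3] H. H. Yang and T. Q. S. Quek, "SIR coverage analysis in cellular networks with temporal traffic: A stochastic geometry approach," arXiv:1801.09888, 2018.

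[4] L. Kleinrock and S. S. Lam, "Packet switching in a multiaccess broadcast channel: Performance evaluation," *IEEE Trans. Commun.*, vol. 23, 1975.

[5] C. Bordenave, D. McDonald, and A. Proutiere, "Asymptotic stability region of slotted-Aloha," arXiv:0809.5023, 2008.

[6] N. Antunes, C. Fricker, P. Robert, and D. Tibi, "Stochastic networks with multiple stable points," *Ann. Probab.*, vol. 36, 2008.

[7] A. AlAmmouri, J. G. Andrews, and F. Baccelli, "Stability and metastability of traffic dynamics in uplink random access networks," arXiv:1906.04683, 2019.

[8] K. W. Shum and W. S. Wong, "Construction and applications of CRT sequences," *IEEE Trans. Inf. Theory*, vol. 56, 2010.

[9] R. H. Schonmann, "On the behavior of some cellular automata related to bootstrap percolation," *Ann. Probab.*, vol. 20, 1992.

[10] M. Aizenman and J. L. Lebowitz, "Metastability effects in bootstrap percolation," *J. Phys. A*, vol. 21, 1988.

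[11] T. E. Harris, "A lower bound for the critical probability in a certain percolation process," *Proc. Cambridge Philos. Soc.*, vol. 56, 1960.

[12] K. Joag-Dev and F. Proschan, "Negative association of random variables with applications," *Ann. Statist.*, vol. 11, 1983.
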